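# Statistical Inference for High-Dimensional Linear Regression When Some Blocks Are Never Observed Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** When studies with different measurements are pooled, some pairs of data sources may never be observed on the same subject. Existing guarantees for blockwise missing data exclude this case, because part of the covariance matrix is not identified. We show that a sparse regression vector can still be recovered, and we determine at what cost. The information is carried by the *bridge*, the $q$ covariates that are co-observed with every other covariate. Identification is governed by a restricted singular value $\kappa$ of their covariances with all $p$ covariates. With $n$ supervised samples and $m$ samples in total, the minimax rate for an $s$-sparse vector is $\sqrt{s\log p/(\eta n)}$, where $\eta=\kappa^4m/(\kappa^2m+q)$. For a strong bridge we construct a polynomial-time, asymptotically normal estimator of each coefficient. Its error is of order $(\eta n)^{-1/2}+s\log p/(\eta\sqrt{nm})$, and both terms are unimprovable. Root-$n$ inference therefore requires of order $p$ samples, most of which may be unsupervised. No imputation model, sparse precision matrix or complete case is needed.

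## 1. Introduction

Studies that are pooled for a joint analysis seldom measure the same things. One cohort may record gene expression and magnetic resonance imaging, and another may record gene expression and positron emission tomography. The pooled data then have the following structure.

| | Source 1 | Source 2 | Source 3 |
|---|---|---|---|
| Group 1 | observed | observed | missing |
| Group 2 | missing | observed | observed |

No sample size reveals the covariance between Sources 1 and 3. Yet we may want the effect of a covariate in Source 1, adjusted for all three sources.

We consider the model
$$Y=X^\top\beta+\epsilon, \tag{1.1}$$
where $X\in\mathbb R^p$ has covariance $\Sigma$ and $\beta$ has at most $s$ nonzero entries. The covariates are divided into $S$ sources with index sets $I_1,\dots,I_S$. The samples are divided into $R$ groups, each of which observes some of the sources. Group $r$ has $n_r$ supervised samples, for which $Y$ is observed, and $N_r$ unsupervised samples. We write $n=\sum_r n_r$, $N=\sum_rN_r$ and $m=n+N$.

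Xue, Ma and Li (2021) developed estimation and inference for this setting without complete cases. They suggested that their method should work for balanced groups whenever the missing sources of each group are observed, together with one further source, in another group. The design above meets this requirement. Their theorems, however, use an additional assumption, their (A5), which forces every pair of covariates to be observed together. Our goal is to determine what is possible when some pair is not.

### 1.1 Related Works

Blockwise imputation was developed by Xue and Qu (2021) and Xue, Ma and Li (2021). Methods without imputation include those of Yu et al. (2020), Song, Lin and Zhou (2024) and Long, Wu and Xia (2026). Risebrow and Berrett (2026) obtained minimax rates for sparse estimation. Their squared rate contains the reciprocal of the smallest number of samples in which two sources appear together, so it gives no guarantee when that number is zero.

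Variables that are never observed together are the subject of statistical matching (Rässler, 2002). The usual remedies are to assume conditional independence or to report bounds (D'Haultfœuille, Gaillac and Maurel, 2022). Vinci, Dasarathy and Allen (2019) study graphical models with unobserved pairs and recover a superset of the edges among those pairs.

The closest work concerns instrumental variables. Our estimating equations are two-sample instrumental equations (Angrist and Krueger, 1992), and we split the sample as in Angrist and Krueger (1995). The role of the square root of the number of instruments is known from Chao and Swanson (2005) and Mikusheva and Sun (2022). Sparsity can identify a model with fewer instruments than regressors (Gautier and Tsybakov, 2011; Pfister and Peters, 2022), by the argument of Donoho and Elad (2003). Huang, Pfister and Bowden (2024) and Schur et al. (2026) extend this to unpaired samples, the latter with many instruments and cross-fold moments. We use all of these ideas. We are not aware of minimax rates, or of uniformly valid inference, when the regressors and instruments both outnumber the samples and the first stage is dense. Blockwise data also contain more than an unpaired instrumental sample does, because each source is observed with the response. Whether this extra information helps is part of the problem.

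With fully observed covariates, Cai and Guo (2017) established the rate $n^{-1/2}+s\log p/n$ for one coefficient. Chen and Zhang (2023) reduced the second term using unsupervised samples and a sparse precision column.

### 1.2 Main Contributions

First, we give a condition that is sufficient for identification and, up to an additive constant in the sparsity, necessary (Theorem 1). It holds for almost every $\Sigma$ once the bridge has $2s$ covariates. It fails for sufficiently sparse precision matrices, and the suggestion of Xue, Ma and Li is false without a further condition.

Second, we determine the minimax rate of estimation as a function of the sample sizes, dimension, sparsity, and size and strength of the bridge (Theorem 2). Up to constants, the whole incomplete data set is worth $\eta n$ complete cases.

Third, for a strong bridge we construct confidence intervals of optimal length in polynomial time and find the sharp sparsity threshold for that length (Theorems 3 and 4, Corollary 1). The intervals remain valid when the number of estimating equations far exceeds the total sample size.

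### 1.3 Notation

A vector is $k$-sparse if it has at most $k$ nonzero entries. We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for the $j$th coordinate vector, and $a\wedge b=\min(a,b)$. Positive constants $c,C$ may change from line to line and depend only on the fixed constants in the assumptions. The symbols $\lesssim$ and $\asymp$ hide such constants.

## 2. Parameter Estimation using Bridging Covariates

### 2.1 The Bridge

The *bridge* $B$ is the set of covariates $i$ such that, for every covariate $i'$, some group observes both $i$ and $i'$. It is a union of sources, and it need not be observed in every group. In the design of Section 1 it is Source 2. Put
$$q=|B|,\qquad G=E(X_BX^\top)\in\mathbb R^{q\times p},\qquad \gamma=E(X_BY).$$
Both $G$ and $\gamma$ are determined by the observed distributions, and (1.1) gives
$$G\beta=\gamma. \tag{2.1}$$
This is a system of $q<p$ equations. We measure its strength by
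$$\kappa_k(\Sigma)=\min\{\|Gv\|:\ \|v\|=1,\ v\text{ is }k\text{-sparse}\}.$$

### 2.2 Construction of Estimating Equations and the Proposed Estimators

In every group, split the supervised samples evenly into three folds, and do the same with the unsupervised samples. For each source $l$ in the bridge and each source $l'$, fix a group $r(l,l')$ that observes both. For fold $f$ we define two estimators.

- The $(l,l')$ block of $\widehat G_f$ is the average of $X_{I_l}X_{I_{l'}}^\top$ over all fold-$f$ samples of group $r(l,l')$.
- The $l$th block of $\widehat\gamma_f$ is the average of $X_{I_l}Y$ over the supervised fold-$f$ samples of group $r(l,l)$.

The estimating function
$$g_f(b)=\widehat\gamma_f-\widehat G_fb$$
has mean $G(\beta-b)$. When $q>n$, its noise can exceed its mean in norm. We therefore project it on directions supplied by an independent fold. Put $\Psi=\widehat G_1$ and define
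$$\widehat\beta^{\circ}\in\mathop{\rm argmin}_{b\ s\text{-sparse},\ \|b\|\le M}\ \ \sup_{v\ 2s\text{-sparse}}\frac{|(\Psi v)^\top g_2(b)|}{\|\Psi v\|}, \tag{2.2}$$
where $0/0=0$ and $M$ bounds $\|\beta\|$. This estimator requires an exhaustive search. Its linear programming counterpart, in the form of Candès and Tao (2007), is
$$\widehat\beta\in\mathop{\rm argmin}_b\|b\|_1\quad\text{subject to}\quad\|\Psi^\top g_2(b)\|_\infty\le\lambda. \tag{2.3}$$
Neither estimator requires $\Psi$ to be consistent for $G$.

### 2.3 Bias-Correction based on Sequentially Projected Estimating Equations

Following the debiasing principle of Zhang and Zhang (2014), consider $\widehat\beta_j+w^\top g_3(\widehat\beta)$. Its conditional bias is $(e_j-G^\top w)^\top(\widehat\beta-\beta)$. An exact solution of $G^\top w=e_j$ need not exist, and an approximate solution may be too dense to estimate.

We control the population residual $e_j-G^\top w$ directly. The construction follows the approachability strategy of Blackwell (1956) with an exponential potential (Cesa-Bianchi and Lugosi, 2006).

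Let $T$ be the smallest fold-2 size among the groups. For $t\le T$, let $H_t$ be formed like $\widehat G_2$ from only the $t$th fold-2 sample of each group. Let $\kappa$ be a lower bound on the strength of the bridge, and let $\mu,\nu>0$ be tuning parameters. Starting from $Z_0=0\in\mathbb R^p$, set
$$\pi_t=\frac{\sinh(\nu Z_{t-1})}{\sum_i\cosh(\nu Z_{t-1,i})},\qquad w_t=\frac{4}{\kappa^2}\frac{\Psi\pi_t}{\|\pi_t\|}\,1\{\|\pi_t\|\ge\mu\},\qquad Z_t=Z_{t-1}+e_j-H_t^\top w_t, \tag{2.4}$$
where $\sinh$ acts coordinatewise. The weights $\pi_t$ concentrate on the equations that have been violated most, and $w_t$ pushes against those violations. The bias-corrected estimator is
$$\widetilde\beta_j=\widehat\beta_j+\widehat w^\top g_3(\widehat\beta),\qquad\widehat w=\frac1T\sum_{t\le T}w_t. \tag{2.5}$$

## 3. Theoretical Justifications

Fix $M\ge2$ and $c_1>0$. We use the following assumptions.

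**(A1)** The samples are independent, and covariates and responses are missing completely at random. We condition on the group sizes.

**(A2)** $S$ and $R$ are fixed, and $n_r\ge c_1n$ and $n_r+N_r\ge c_1m$ for all $r$. Some source $A$ outside the bridge has at least $c_1p$ covariates.

**(A3)** $X$ and $\epsilon$ are centered and independent. They satisfy $Ee^{v^\top X}\le e^{M\|v\|^2/2}$ and $Ee^{t\epsilon}\le e^{Mt^2/2}$ for all $v$ and $t$. Moreover $\lambda_{\min}(\Sigma)\ge1/M$ and $\sigma^2={\rm Var}(\epsilon)\ge1/M$.

**(A4)** $\beta$ is $s$-sparse and $\|\beta\|\le M$.

**(A5)** $\kappa_k(\Sigma)\ge\kappa$, where $k\ge2s$.

Let $\mathcal P(s,k,\kappa)$ be the class of laws satisfying (A3)–(A5). The source $A$ is needed only for the lower bounds. Two laws are *equivalent* if they give the same distribution to the variables observed in each group. The first theorem explains the role of (A5).

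**Theorem 1.** *Let $\Sigma$ be positive definite, and suppose that every source outside the bridge has at least two covariates.*

*(a) If $\kappa_{2s}(\Sigma)>0$, then two equivalent models with $s$-sparse coefficients, one of which has covariance $\Sigma$, have the same coefficients.*

*(b) If $\kappa_{2s}(\Sigma)=0$, then there are two equivalent Gaussian models with different $(s+2S)$-sparse coefficients. One has covariance $\Sigma$, and the other has covariance arbitrarily close to $\Sigma$.*

**Proposition 1.** *(a) If $k\le q$, then $\kappa_k(\Sigma)>0$ for Lebesgue almost every $\Sigma$. (b) Under (A3), $\kappa_k(\Sigma)\le M\sqrt{q/p}$. (c) If $\Sigma^{-1}e_i$ is $k$-sparse for some $i\notin B$, then $\kappa_k(\Sigma)=0$.*

The order in (b) is attained by random dense loadings for all $k$ up to order $q/\log p$ (Lemma 3). Part (c) shows that sparse conditional dependence, which makes imputation easy, can destroy identification.

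For a concrete example, take the design of Section 1, with $i$ in Source 1 and $i'$ in Source 3. The two Gaussian models
$$\Sigma=I,\quad\beta=e_{i'}+\tfrac12e_i,\quad\sigma^2=1\qquad\text{and}\qquad\Sigma=I+\tfrac12(e_ie_{i'}^\top+e_{i'}e_i^\top),\quad\beta=e_{i'},\quad\sigma^2=\tfrac54$$
have the same $E(XY)$ and $E(Y^2)$, so they are equivalent. With balanced groups and sources, both satisfy assumptions (A1)–(A4) of Xue, Ma and Li (2021). No estimator is consistent under both.

The rates depend on the bridge through
$$\eta=\frac{\kappa^4m}{\kappa^2m+q},\qquad\text{that is,}\qquad\frac1\eta=\frac1{\kappa^2}+\frac{q}{\kappa^4m}. \tag{3.1}$$
To compare incomplete with complete data, the next theorem allows $n_0\ge0$ additional samples in which $X$ and $Y$ are fully observed. These do not enter the definitions of $B$, $n$ or $m$. Everywhere else in the main text, $n_0=0$.

**Theorem 2.** *Assume (A1) and (A2), and put*
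$$r=1\wedge\sqrt{\frac{s\log p}{n_0+\eta n}}.$$

*(a) There is an estimator $\check\beta$ such that $\|\check\beta-\beta\|\le Cr$ with probability at least $1-C/p$, uniformly over $\mathcal P(s,k,\kappa)$. When $n_0\le\eta n$, one may take $\check\beta=\widehat\beta^\circ$.*

*(b) Fix $\omega<1$. There is $c_0>0$ such that, if $p$ is large, $2\le s\le p^\omega$, $k\le c_0q/\log p$ and $\kappa\le c_0\sqrt{q/p}$, then*
$$\inf_{\check\beta}\sup_{P\in\mathcal P(s,k,\kappa)}P(\|\check\beta-\beta\|\ge cr)\ge\tfrac13.$$

*The constants do not depend on $\kappa$.*

Three consequences are worth noting. First, by Proposition 1(b), the lower bound covers every possible order of $\kappa$. For the strongest bridge of a given size,
$$\eta\asymp\frac qp\cdot\frac{m}{m+p}.$$
The first factor is the price of a narrow overlap. The second is the price of learning its covariances.

Second, suppose that $\kappa\asymp1$, so that $q\asymp p$, and that $n_0=0$. The complete-data rate $\sqrt{s\log p/n}$ is attainable, while it tends to zero, if and only if $n+N\gtrsim p$. Without unsupervised samples, consistency is possible if and only if $n\gg s\log p+\sqrt{sp\log p}$. Thus $p$ may be nearly as large as $n^2$, but no larger. Unsupervised samples improve the rate even though they too never contain the missing pairs.

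Third, the estimator (2.2) ignores the covariances between $Y$ and the sources outside the bridge. The lower bound shows that these cannot improve the worst-case rate.

We turn to the polynomial-time procedures. In the next theorem $\kappa>0$ is fixed and constants may depend on it. Then $\eta\asymp m/(m+p)$.

**Theorem 3.** *Assume (A1)–(A5). Let $C_0$ be a sufficiently large constant, and let $c_0$ be sufficiently small given $C_0$. Suppose that $k\ge C_0s$ and $s\log p\le c_0\eta n$, and choose*
$$\lambda=C_0\sqrt{\frac{\log p}{\eta n}},\qquad\mu=C_0\sqrt{\frac{\log p}{m}},\qquad\nu=\sqrt{\frac{\eta\log p}{m}}.$$
*For each $j$ there is an event, determined by folds 1 and 2 and of probability at least $1-C/p$, on which the following statements hold.*

*(a) $\|\widehat\beta-\beta\|\lesssim\sqrt s\,\lambda$ and $\|\widehat\beta-\beta\|_1\lesssim s\lambda$.*

*(b) $\widetilde\beta_j-\beta_j=\sigma_jU_j+D_j$, where $\sigma_j$ and $D_j$ are determined by folds 1 and 2, and*
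$$\frac1{\sqrt n}\lesssim\sigma_j\lesssim\frac1{\sqrt{\eta n}},\qquad|D_j|\lesssim\frac{s\log p}{\eta\sqrt{nm}}+s\sqrt{\frac{\log p}{k\eta n}}.$$
*Given folds 1 and 2, the distribution function of $U_j$ is uniformly within $C/\sqrt n$ of the standard normal one.*

When $k\ge s^2\log p$, the error of $\widetilde\beta_j$ is therefore of order
$$r_1=\frac1{\sqrt{\eta n}}+\frac{s\log p}{\eta\sqrt{nm}}.$$
Both terms are necessary.

**Theorem 4.** *Assume (A1) and (A2), fix $\omega<1/2$, and let $j\in A$. There is $c_0>0$ such that, if $p$ is large, $3\le s\le p^\omega$, $s\log p\le\eta n$, $k\le c_0q/\log p$ and $\kappa\le c_0\sqrt{q/p}$, then*
$$\inf_{\check\beta_j}\sup_{P\in\mathcal P(s,k,\kappa)}P(|\check\beta_j-\beta_j|\ge cr_1)\ge\tfrac13.$$

When $q\asymp p$ and $s\le p^\omega$, the range $s^2\log p\le k\le c_0q/\log p$ is nonempty for large $p$. On this range Theorems 3 and 4 match for any small fixed $\kappa$. The second term of $r_1$ is negligible exactly when
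$$s\log p\ll\frac{n+N}{\sqrt{n+N+p}}.$$

## 4. Confidence Intervals and Statistical Tests

Write $\widehat w^\top g_3(\widehat\beta)=\sum_i\phi_i$, where $\phi_i$ collects the terms that involve the $i$th sample of fold 3. Let $\bar\phi_i$ be the average of these terms over the fold-3 samples with the same group and supervision status as $i$. For any fixed $c_2>0$, put
$$\widehat\sigma_j^2=\sum_i(\phi_i-\bar\phi_i)^2,\qquad\widehat\sigma_j^+=\max\{\widehat\sigma_j,\ c_2(\eta n)^{-1/2}\},$$
and define
$${\rm CI}_\alpha=\big[\widetilde\beta_j-z_{\alpha/2}\widehat\sigma_j^+,\ \widetilde\beta_j+z_{\alpha/2}\widehat\sigma_j^+\big],$$
where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. We reject $H_0:\beta_j=b_j$ when $b_j\notin{\rm CI}_\alpha$.

**Corollary 1.** *Under the conditions of Theorem 3, let $p\to\infty$ with $s^2\log p=o(k)$ and $s\log p=o(\sqrt{\eta m})$. Uniformly over $\mathcal P(s,k,\kappa)$, the interval has coverage at least $1-\alpha-o(1)$ and length $O_P\{(\eta n)^{-1/2}\}$. If also $m\gtrsim p$, then $(\widetilde\beta_j-\beta_j)/\widehat\sigma_j\to N(0,1)$ in distribution.*

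The midpoint of an interval is an estimator. Theorem 4 therefore shows that no interval with 90% coverage can have length of smaller order uniformly over the class.

## 5. Discussion

Sparse regression does not need every pair of sources to be observed together. It needs a bridge whose covariances separate sparse vectors. Relative to complete data, the loss is described by one factor $\eta$, which multiplies both the supervised and the total sample size.

The results have several limits. The upper bounds assume missingness completely at random, whereas the lower bounds also apply to larger classes of mechanisms. The polynomial-time procedures are shown to be optimal only for fixed $\kappa$, and the bias-correction uses a lower bound on $\kappa$. We have not shown that the condition $k\gg s^2\log p$ is necessary. We also report no numerical experiments.

Finally, Proposition 1(c) is a worst-case statement. The proof of Theorem 3(a) uses (A5) only on the cone associated with the true support, so particular supports may remain recoverable in a sparse graphical model.

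## Supplementary Material: Proofs

Write $L=\log p$ and assume $p\ge3$. Under (A3), $\|G\|\le\|\Sigma\|\le M$, and hence $\eta\le\kappa^2\le M^2$. Standard facts on sub-exponential variables, nets and sub-Gaussian matrices are taken from Vershynin (2018, Chapters 2 and 4).

### S1. Two preliminary lemmas

Call a set *$d$-simple* if it is a union of at most $e^d$ linear subspaces of dimension at most $d$. The $k$-sparse vectors are $kL$-simple, as is their image under any matrix.

**Lemma 1.** *Let $1\le d\le m$. Let $\mathcal U\subset\mathbb R^q$ and $\mathcal V\subset\mathbb R^p$ be $d$-simple and independent of fold $f$. With probability at least $1-Ce^{-d}$, for all $u\in\mathcal U$ and $v\in\mathcal V$,*
$$|u^\top(\widehat G_f-G)v|\le C\sqrt{d/m}\,\|u\|\|v\|,\qquad\|(\widehat G_f-G)v\|\le C\sqrt{(q+d)/m}\,\|v\|.$$
*If $d\le n$, then also $|u^\top(\widehat\gamma_f-\gamma)|\le C\sqrt{d/n}\,\|u\|$.*

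*Proof.* For unit vectors $u$ and $v$, the quantity $u^\top(\widehat G_f-G)v$ is a sum of at most $S^2$ centered averages. Each average has at least $cm$ independent terms with bounded sub-exponential norm. By Bernstein's inequality the sum is at most $C(\sqrt{x/m}+x/m)$ in absolute value, except with probability $Ce^{-x}$. Take $1/4$-nets of size at most $9^d$ in the unit sphere of each subspace, and put $x=8d$. A union bound gives the first claim. The third follows in the same way, because $Y$ is sub-Gaussian.

For the second claim, if $q\le m$, repeat the argument with $\mathcal U=\mathbb R^q$ and $d+q$ in place of $d$. If $q>m$, write a block of $\widehat G_f$ as $\mathbf X_l^\top\mathbf X_{l'}/m'$, where $m'\asymp m$ is the number of rows. With the stated probability, $\|\mathbf X_l\|\lesssim\sqrt m+\sqrt q\lesssim\sqrt q$. The net argument applied to $(X_{I_{l'}}^\top v_{I_{l'}})^2$ gives $\|\mathbf X_{l'}v_{I_{l'}}\|\lesssim\sqrt m\|v\|$ on $\mathcal V$. Hence $\|\widehat G_fv\|\lesssim\sqrt{q/m}\,\|v\|$. Since $\|Gv\|\le M\|v\|$, the claim follows. ∎

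**Lemma 2.** *(a) If $\|v\|_1\le2\sqrt d\,\|v\|$ for an integer $d$, then $v$ is a sum of $d$-sparse vectors whose norms add to at most $3\|v\|$. (b) Under (A3) and (A5), every $v$ satisfies $\|Gv\|\ge\kappa\|v\|-2M\|v\|_1/\sqrt k$.*

*Proof.* Order the coordinates of $v$ by decreasing magnitude and cut them into blocks $v^{(0)},v^{(1)},\dots$ of size $d$. Then $\|v^{(i+1)}\|\le\|v^{(i)}\|_1/\sqrt d$, so $\sum_{i\ge1}\|v^{(i)}\|\le\|v\|_1/\sqrt d$. This proves (a). For (b), take $d=k$ and use $\|Gv\|\ge\kappa\|v^{(0)}\|-M\sum_{i\ge1}\|v^{(i)}\|$ together with $\kappa\le M$. ∎

### S2. Proofs of Theorem 1 and Proposition 1

*Theorem 1(a).* Equivalent models have the same $G$ and $\gamma$. By (2.1), the difference of their coefficient vectors is a $2s$-sparse null vector of $G$, and so it is zero.

*Theorem 1(b).* Choose $h=h_1-h_2\ne0$, with $h_1$ and $h_2$ both $s$-sparse and $Gh=0$. Then $z=\Sigma h$ vanishes on $B$. A subscript $[l]$ will denote a vector whose entries outside source $l$ are set to zero.

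For small $t>0$ we choose a vector $b$ supported outside $B$, with at most two nonzero entries in each source. We require that $\beta'=b+th_2$ satisfy
$$z_{[l]}^\top\beta'=0\quad\text{and}\quad\|\beta'_{[l]}\|\ge\tfrac12\qquad\text{for every source $l$ outside the bridge.}$$
If $z_{[l]}=0$, let $b_{[l]}$ be a coordinate vector. Otherwise pick $i\in I_l$ with $z_i\ne0$. Take a unit vector that is orthogonal to $z_{[l]}$ and supported on $i$ and one other coordinate of $I_l$. Subtract $t(z_{[l]}^\top h_2/z_i)e_i$ from it to obtain $b_{[l]}$.

Put $\beta=\beta'+th=b+th_1$. Both $\beta$ and $\beta'$ are $(s+2S)$-sparse. For each $l$ outside the bridge, choose a source $l^*$ never observed with $l$. It is also outside the bridge. Define
$$\Sigma'=\Sigma+t\sum_l\frac{z_{[l]}\beta_{[l^*]}'^\top+\beta'_{[l^*]}z_{[l]}^\top}{\|\beta'_{[l^*]}\|^2}.$$
For small $t$ this matrix is positive definite, and
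$$\Sigma'\beta'=\Sigma\beta'+tz=\Sigma\beta.$$
Take $\sigma^2=1$ and $\sigma'^2=1+\beta^\top\Sigma\beta-\beta'^\top\Sigma'\beta'=1+O(t)$. The two covariance matrices of $(X,Y)$ then differ only at pairs that are never observed together. The corresponding Gaussian models are equivalent. ∎

*Proposition 1.* For (a), fix $k$ columns of $G$. Match each column in $B$ with its own row, and match the other columns with distinct remaining rows of $B$. The resulting minor is a polynomial in the entries of the symmetric matrix $\Sigma$. It is nonzero, as we see by setting the matched entries and their transposes to one and all other entries to zero. Hence it vanishes only on a null set, and there are finitely many choices of columns.

For (b), note that $p\kappa_k^2\le\sum_i\|Ge_i\|^2\le qM^2$. For (c), note that $G\Sigma^{-1}e_i=(e_i)_B=0$. ∎

### S3. Proof of Theorem 2(a)

First let $n_0\le\eta n$. We may assume $sL\le c\eta n$ for a small $c$, since otherwise the bound $\|\widehat\beta^\circ-\beta\|\le2M$ suffices. Then $2sL\le n$ and $sL/m\le c\kappa^2$. Put $\varepsilon=\sqrt{sL/n}$.

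Condition on $\Psi$ and apply Lemma 1 to fold 2 with $d=2sL$. For every $2s$-sparse $v$ and every $b$ feasible in (2.2),
$$|(\Psi v)^\top\{g_2(b)-G(\beta-b)\}|\le C\varepsilon\|\Psi v\|.$$
The criterion in (2.2) is thus at most $C\varepsilon$ at $\beta$, and therefore also at $\widehat\beta^\circ$. Taking $v=h=\beta-\widehat\beta^\circ$ gives
$$(\Psi h)^\top Gh\le2C\varepsilon\|\Psi h\|. \tag{S.1}$$

Next apply Lemma 1 to fold 1, with $\mathcal V$ the set of $2s$-sparse vectors and $\mathcal U=G\mathcal V$. Since $\|h\|\le\|Gh\|/\kappa$,
$$(\Psi h)^\top Gh\ge\|Gh\|^2-C\sqrt{sL/m}\,\|Gh\|\|h\|\ge\tfrac12\|Gh\|^2,$$
$$\|\Psi h\|\le\|Gh\|+C\sqrt{(q+sL)/m}\,\|h\|\le C\big(1+\kappa^{-1}\sqrt{q/m}\big)\|Gh\|.$$
Substituting these bounds in (S.1) and using (3.1),
$$\|h\|\lesssim\varepsilon\big(\kappa^{-1}+\kappa^{-2}\sqrt{q/m}\big)\lesssim\varepsilon/\sqrt\eta.$$

If $n_0>\eta n$, use (2.2) with $\Psi=I_p$ and with $g_2(b)$ replaced by the complete-case average of $X(Y-X^\top b)$. We may assume $sL\le cn_0$. The argument for (S.1) gives $h^\top\Sigma h\lesssim\sqrt{sL/n_0}\,\|h\|$, and $\lambda_{\min}(\Sigma)\ge1/M$ completes the proof. ∎

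### S4. Proofs of Theorem 3 and Corollary 1

Put $D=\sqrt{1+q/m}\asymp\eta^{-1/2}$. Each event used below has probability at least $1-C/p$.

**Step 1: the initial estimator.** By Lemma 1, $\|\Psi v\|\le CD\|v\|$ for all $s$-sparse $v$. Condition on $\Psi$. Apply Lemma 1 to fold 2 with $d=L$, the $p$ lines spanned by the columns of $\Psi$, and the line spanned by $\beta$. This gives $\|\Psi^\top g_2(\beta)\|_\infty\le CD\sqrt{L/n}\le\lambda$, so $\beta$ is feasible in (2.3).

Let $h=\widehat\beta-\beta$. Since $\|\widehat\beta\|_1\le\|\beta\|_1$ and both vectors are feasible,
$$\|h\|_1\le2\sqrt s\,\|h\|,\qquad h^\top\Psi^\top\widehat G_2h\le2\lambda\|h\|_1.$$
Now decompose
$$h^\top\Psi^\top\widehat G_2h=\|Gh\|^2+(Gh)^\top(\Psi-G)h+(\Psi h)^\top(\widehat G_2-G)h.$$
By Lemma 2(b) and $k\ge C_0s$, the first term is at least $\kappa^2\|h\|^2/4$. By Lemmas 1 and 2(a), the other two terms together are at most $CD\sqrt{sL/m}\,\|h\|^2$ in absolute value. This is at most $\kappa^2\|h\|^2/8$ when $c_0$ is small. Hence $\|h\|\lesssim\sqrt s\,\lambda$ and $\|h\|_1\lesssim s\lambda$, which proves (a).

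**Step 2: one step of the projection.** Let $k_1=\lfloor cm/L\rfloor$ with $c$ small. Then $k_1\ge1$, and $\mu\ge k_1^{-1/2}$ when $C_0$ is large. Apply Lemma 1 to fold 1 and the $k_1$-sparse vectors, and then apply Lemma 2(a). For every $\pi$ with $\|\pi\|_1\le1$ and $\|\pi\|\ge\mu$,
$$|(G\pi)^\top(\Psi-G)\pi|\le\tfrac14\kappa^2\|\pi\|^2,\qquad\|\Psi\pi\|\le CD\|\pi\|. \tag{S.2}$$
Condition on a fold 1 that satisfies (S.2). Since $\|\pi_t\|_1\le1$, we have $\|w_t\|\le CD$. We claim that
$$\pi_t^\top(e_j-G^\top w_t)\le\mu':=\mu+\frac{16M}{\kappa\sqrt k}. \tag{S.3}$$
If $\|\pi_t\|<\mu$, then $w_t=0$ and the claim is clear. Otherwise (S.2) gives
$$\pi_t^\top G^\top w_t\ge\frac{4\|G\pi_t\|^2}{\kappa^2\|\pi_t\|}-\|\pi_t\|.$$
If $\|\pi_t\|\ge8M/(\kappa\sqrt k)$, Lemma 2(b) gives $\|G\pi_t\|^2\ge\kappa^2\|\pi_t\|^2/2$. Then $\pi_t^\top G^\top w_t\ge\|\pi_t\|\ge\pi_t^\top e_j$. In the remaining case, the left side of (S.3) is at most $2\|\pi_t\|\le16M/(\kappa\sqrt k)$. This proves the claim.

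**Step 3: the averaged projection.** Put $\xi_t=e_j-H_t^\top w_t$. Given the past, its mean is $\bar\xi_t=e_j-G^\top w_t$, and its coordinates have sub-exponential norm at most $CD$. Because $\nu D\asymp\sqrt{L/m}$ is small,
$$E_{t-1}e^{\pm\nu\xi_{t,i}}\le1\pm\nu\bar\xi_{t,i}+C\nu^2D^2,\qquad E_{t-1}e^{\pm\nu(\xi_{t,i}-\bar\xi_{t,i})}\le e^{C\nu^2D^2}. \tag{S.4}$$
Let $F_t=\sum_i\cosh(\nu Z_{t,i})$. The first inequality in (S.4) and the bound (S.3) give
$$E_{t-1}F_t\le F_{t-1}\big(1+\nu\pi_t^\top\bar\xi_t+C\nu^2D^2\big)\le F_{t-1}e^{\nu\mu'+C\nu^2D^2}.$$
Since $F_0=p$, Markov's inequality yields
$$\|Z_T\|_\infty\le\nu^{-1}\log(2p^2)+T(\mu'+C\nu D^2).$$
Iterating the second inequality in (S.4) and taking a union bound similarly yields
$$\Big\|Z_T-\sum_t\bar\xi_t\Big\|_\infty\le\nu^{-1}\log(2p^2)+CT\nu D^2.$$
We have $T^{-1}\sum_t\bar\xi_t=e_j-G^\top\widehat w$ and $T\asymp m$. Therefore
$$\|e_j-G^\top\widehat w\|_\infty\lesssim\sqrt{\frac{L}{\eta m}}+\frac1{\sqrt k},\qquad\|\widehat w\|\lesssim D. \tag{S.5}$$
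The first bound is below $1/2$ for our choice of constants. Hence $(G^\top\widehat w)_j\ge1/2$, and $\|\widehat w\|\ge1/(2M)$.

**Step 4: normal approximation.** Condition on folds 1 and 2. By (2.5),
$$\widetilde\beta_j-\beta_j=\sum_i(\phi_i-E\phi_i)+D_j,\qquad D_j=(e_j-G^\top\widehat w)^\top(\widehat\beta-\beta).$$
Hölder's inequality, Step 1 and (S.5) give the stated bound on $D_j$.

The $\phi_i$ are independent. Since $\|\widehat\beta\|\lesssim1$, their sub-exponential norms are at most $C\|\widehat w\|/n$ for supervised samples and $C\|\widehat w\|/m$ for unsupervised samples. Thus $\sigma_j^2:=\sum_i{\rm Var}(\phi_i)\lesssim\|\widehat w\|^2/n$.

For a lower bound, condition further on all fold-3 covariates and retain the variance due to the errors $\epsilon_i$. This gives
$$\sigma_j^2\gtrsim\frac{\sigma^2}{n}\sum_rE\Big(\sum_{l:\,r(l,l)=r}\widehat w_{I_l}^\top X_{I_l}\Big)^2\gtrsim\frac{\|\widehat w\|^2}{n}.$$
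The third absolute central moments sum to $O(\|\widehat w\|^3/n^2)$. The Berry–Esseen theorem now proves (b). ∎

*Corollary 1.* Given folds 1 and 2, the $\phi_i$ are identically distributed within each of the $2R$ strata. The moment bounds in Step 4 give
$$E\widehat\sigma_j^2=\sigma_j^2+O(\|\widehat w\|^2/n^2),\qquad{\rm Var}(\widehat\sigma_j^2)=O(\|\widehat w\|^4/n^3).$$
Hence $\widehat\sigma_j/\sigma_j\to1$ in probability. The sparsity conditions give $D_j=o\{(\eta n)^{-1/2}\}=o(\widehat\sigma_j^+)$, and the coverage and length follow. If $m\gtrsim p$, then $\eta\asymp1$ and $D_j=o(\sigma_j)$, which gives the normal limit. ∎

### S5. A least favorable family

The construction uses an unobserved covariance to cancel the marginal association between $A$ and $Y$.

Let $H$ be the complement of $B$. Give the label $0$ to a covariate that is never observed with $A$, and fix $j\in A$. The family is indexed by $b>0$ and $\rho$, both bounded in absolute value by a small constant, and by an $s$-sparse unit vector $u$ supported on a set $A'$. If $\rho=0$, we take $A'=A$. If $\rho\ne0$, we take $A'=A\setminus\{j\}$ and assume $n_0=0$.

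Let $Q$ be the identity matrix on $\mathbb R^H$ with its $j$th column replaced by $\sqrt{1-\rho^2}\,e_j+\rho u$. Put $\tau=14\kappa$ and
$$\delta=b(u-\rho e_j),\qquad\beta=e_0+\delta,\qquad\Delta=-(\delta e_0^\top+e_0\delta^\top),\qquad\Lambda=I+\Delta-\tau^2Q^\top Q.$$
The coefficients on $B$ are zero. Draw a $q\times|H|$ matrix $\Gamma$ with independent $N(0,\tau^2/q)$ entries. Given $\Gamma$, generate the samples from
$$X_B\sim N(0,I_q),\qquad X_H=Q^\top\Gamma^\top X_B+E,\qquad Y=\beta^\top X_H+\epsilon, \tag{S.6}$$
where $E\sim N(0,\Lambda)$ and $\epsilon\sim N(0,1)$ are independent of each other and of $X_B$. When $c_0$, $b$ and $|\rho|$ are small, $\tau\le1/2$ and $\Lambda$ is close to $I$.

**Lemma 3.** *Suppose that $k\le c_0q/L$ and $\kappa\le c_0\sqrt{q/p}$, with $c_0$ small. With probability at least $0.99$ over $\Gamma$, every law (S.6) with $s$-sparse $\beta$ belongs to $\mathcal P(s,k,\kappa)$.*

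*Proof.* The singular values of a standard Gaussian $a\times d$ matrix lie in $[\sqrt a-\sqrt d-x,\sqrt a+\sqrt d+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=\sqrt q/4$ and a union bound over sets of at most $2k$ rows and $2k$ columns. With probability at least $0.99$, we have $\|\Gamma\|\le3\tau\sqrt{p/q}\le42c_0$ and
$$\|\Gamma v\|\le2\tau\|v\|,\qquad\|(\Gamma v)_{B\setminus J}\|\ge\tfrac12\tau\|v\|$$
for all $2k$-sparse $v$ and all $J\subset B$ with $|J|\le2k$.

Since $\Gamma Q$ is small and $\Lambda$ is close to $I$, the eigenvalues of $\Sigma$ lie in $[1/2,2]$. Also $\|\beta\|\le2$. It remains to check (A5).

Let $v$ be $k$-sparse and put $v'=Qv_H$. Then $v'$ is $2k$-sparse, $\|v'\|\ge\|v_H\|/2$, and $Gv=v_B+\Gamma v'$. Deleting the rows in the support of $v_B$ gives $\|Gv\|\ge\tau\|v'\|/2$. It follows that $\|v_B\|\le\|Gv\|+2\tau\|v'\|\le5\|Gv\|$. Hence
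$$\|v\|\le(5+4/\tau)\|Gv\|\le14\|Gv\|/\tau.$$
This is (A5). ∎

Reveal $X_B$ for every sample, which can only help an estimator. Collect these values as the rows of a matrix $\mathbf X_B$, whose law does not depend on the parameters. Let $P_u$ be the law of the remaining observed data given $\mathbf X_B$, after averaging over $\Gamma$.

**Lemma 4.** *There is a nonnegative function $\mathcal T$ of $(\mathbf X_B,b,\rho^2)$ satisfying*
$$E\mathcal T\le C\{\rho^2\eta m+b^2(n_0+\eta n)\}$$
*such that ${\rm KL}(P_u,P_{u'})\le\frac12\mathcal T\|u-u'\|^2$. Moreover, there is a law $P_*$, depending neither on $u$ nor on the sign of $\rho$, such that*
$$\int\frac{dP_u\,dP_{u'}}{dP_*}\le\exp(\mathcal T\,u^\top u')\qquad\text{whenever }u^\top u'\ge0.$$

*Proof.* **The covariance structure.** Put $K=\tau^2\mathbf X_B\mathbf X_B^\top/q$ and $K^\circ=K-\tau^2I$. Let $\Phi=[Q,Q\beta]^\top[Q,Q\beta]$, and let $\Xi$ be the covariance of $(E,\beta^\top E+\epsilon)$. Given $\mathbf X_B$, the values of $(X_H,Y)$ in all samples are jointly centered Gaussian with covariance
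$$V=K\otimes\Phi+I\otimes\Xi=K^\circ\otimes\Phi+I\otimes\bar\Sigma,\qquad\bar\Sigma=\Xi+\tau^2\Phi.$$
Since $\Xi\succeq cI$, we have $V\succeq cI$. Direct calculation gives
$$\bar\Sigma_{HH}=I+\Delta,\qquad\bar\Sigma_{HY}=(1-\|\delta\|^2)e_0,\qquad\bar\Sigma_{YY}=2-\|\delta\|^2,$$
$$\Phi_{HH}=I+\rho(ue_j^\top+e_ju^\top),\qquad\Phi_{HY}=e_0+b(1-\rho^2)u,\qquad\Phi_{YY}=1+b^2(1-\rho^2).$$
Here $\|\delta\|^2=b^2(1+\rho^2)$. The entries of $\Delta$ affect the observed law only through the $n_0$ complete samples.

Let $\mathcal A$, $\mathcal Y$ and $\mathcal C$ be the sets of samples that observe $A$, that observe $Y$, and that are complete. For $i\in A'$, let $x_i$ be the vector of observed values of covariate $i$. Let $\zeta$ stack the observed values of $Y$, of covariate $0$ and, if $\rho\ne0$, of covariate $j$. The other covariates in $H$ are independent of these and have a fixed law, so we discard them. The formulas above show three things.

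- The $x_i$ are independent $N(0,V_A)$ vectors, where $V_A=(I+K^\circ)_{\mathcal A\mathcal A}$.
- The covariance $V_\zeta$ of $\zeta$ depends neither on $u$ nor on the sign of $\rho$.
- ${\rm Cov}(\zeta,x_i)=u_iW$, where $W$ does not depend on $u$. Its row blocks are $b(1-\rho^2)K^\circ_{\mathcal Y\mathcal A}$ for $Y$, and $\rho K^\circ_{\mathcal A\mathcal A}$ for covariate $j$. For covariate $0$, the only nonzero rows are those of $-bI_{\mathcal C\mathcal A}$.

**The two divergences.** Put $O=WV_A^{-1}W^\top$. Given the $x_i$, the vector $\zeta$ has mean $WV_A^{-1}\sum_iu_ix_i$ and covariance $V_\zeta-O$. This covariance is a Schur complement within a principal submatrix of $V$, so $V_\zeta-O\succeq cI$. Define $\mathcal T=c^{-1}{\rm tr}(O)$. Then
$${\rm KL}(P_u,P_{u'})=\tfrac12\|u-u'\|^2\,{\rm tr}\{(V_\zeta-O)^{-1}O\}\le\tfrac12\mathcal T\|u-u'\|^2.$$

Let $P_*$ make $\zeta$ and the $x_i$ independent, with the same marginal laws. Let $t_1,t_2,\ldots\in[0,1)$ be the singular values of $V_\zeta^{-1/2}WV_A^{-1/2}$. After whitening and rotation, $dP_u/dP_*$ is a product of bivariate normal density ratios with correlations $t_l$. The $l$th factor pairs a coordinate of $\zeta$ with a coordinate of $\sum_iu_ix_i$.

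Mehler's formula writes this factor as $\sum_{d\ge0}t_l^dh_d(\cdot)h_d(\cdot)$, where the $h_d$ are the orthonormal Hermite polynomials. With $x=u^\top u'\in[0,1]$, we obtain
$$\int\frac{dP_u\,dP_{u'}}{dP_*}=\prod_l\frac1{1-xt_l^2}\le\exp\Big(x\sum_l\frac{t_l^2}{1-t_l^2}\Big).$$
The last sum equals ${\rm tr}\{(V_\zeta-O)^{-1}O\}$, which is at most $\mathcal T$.

**The mean of $\mathcal T$.** For a positive definite matrix $F$ and a vector $v$, we have $v_{\mathcal A}^\top(F_{\mathcal A\mathcal A})^{-1}v_{\mathcal A}\le v^\top F^{-1}v$. Put $J=K^\circ(I+K^\circ)^{-1}K^\circ$. Since $V_A\succeq I/2$,
$${\rm tr}(O)\le\rho^2\sum_{i\in\mathcal A}J_{ii}+b^2\sum_{i\in\mathcal Y}J_{ii}+2b^2n_0.$$
Every eigenvalue $x$ of $K^\circ$ is at least $-\tau^2\ge-1/2$. Hence $x^2/(1+x)\le\min(2x^2,\ x+2\tau^2)$. The Gaussian rows of $\mathbf X_B$ give
$$EK^\circ_{ii}=0,\qquad E\{(K^\circ)^2\}_{ii}=\tau^4(m+n_0+1)/q.$$
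It follows that
$$EJ_{ii}\le2\min\{\tau^2,\ \tau^4(m+n_0+1)/q\}.$$
If $n_0\le m$, this is $O(\eta)$ by (3.1), and the bound on $E\mathcal T$ follows. If $n_0>m$, then $\rho=0$ and $|\mathcal Y|\le2n_0$, so $E\mathcal T\lesssim b^2n_0$. ∎

### S6. Proofs of Theorem 2(b) and Theorem 4

We work on the event $\mathcal T\le100E\mathcal T$, which has probability at least $0.99$. Suppose that on this event every estimator fails with prior probability at least $3/8$. Discarding the exceptional $\Gamma$ of Lemma 3 leaves a failure probability of at least $0.99\cdot3/8-0.01>1/3$ within the class. It therefore suffices to prove the bound $3/8$. We use the Fano and Le Cam inequalities as in Tsybakov (2009, Chapter 2).

*Theorem 2(b).* Take $\rho=0$ and $s'=s-1$. Among the subsets of $A$ of size $s'$, the fraction that share more than $s'/2$ elements with a given subset is at most $(4s'/|A|)^{s'/2}$. Greedy selection therefore gives a family with pairwise overlaps at most $s'/2$ and log-cardinality at least $csL$.

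Let $u$ range over the normalized indicator vectors of this family. Distinct members satisfy $1\le\|u-u'\|^2\le2$. Choose $b=c'r$ with $c'$ small. By Lemma 4, all pairwise divergences are at most one quarter of the log-cardinality. For large $p$, Fano's inequality gives a testing error of at least $1/2$. The coefficient vectors are $s$-sparse and at distance at least $b$ from each other, which proves the result. ∎

*Theorem 4, first term.* Take $\rho=0$, $u=\pm e_j$ and $b=c'/\sqrt{\eta n}$. For small $c'$, Lemma 4 and Pinsker's inequality bound the total variation distance by $1/4$. The two values of $\beta_j$ are $\pm b$. Le Cam's inequality gives an error of at least $b$ with probability at least $3/8$.

*Theorem 4, second term.* We use a random support, as in Cai and Guo (2017). Put $s'=s-2$. Let $u$ be the normalized indicator of a uniformly random subset $U\subset A\setminus\{j\}$ of size $s'$. Choose
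$$b=c'\sqrt{\frac{sL}{\eta n}},\qquad\rho=\pm c'\sqrt{\frac{sL}{\eta m}}.$$
Both are small because $sL\le\eta n$, and $\beta$ is $s$-sparse. Let $P_\pm$ be the two mixtures over $U$.

For small $c'$, Lemma 4 gives $\mathcal T\le\omega's'L$, where $\omega'=(1-2\omega)/2$. Let $U'$ be an independent copy of $U$. Then
$$1+\chi^2(P_\pm,P_*)\le Ep^{\omega'|U\cap U'|}\le\Big(1+\frac{s'p^{\omega'}}{|A|-1}\Big)^{s'}\le\exp\big(Cp^{2\omega+\omega'-1}\big)\to1.$$
The middle inequality is the comparison of hypergeometric and binomial moment generating functions (Hoeffding, 1963).

For large $p$, the total variation distance between $P_+$ and $P_-$ is therefore at most $1/4$. Under these two mixtures,
$$\beta_j=-\rho b=\mp c'^2\frac{sL}{\eta\sqrt{nm}}.$$
Le Cam's inequality gives the second term. The larger of the two terms is at least $r_1/2$, which completes the proof. ∎
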